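# Saturation of incomplete classifications in monotone systems

Claude

*Autonomous unpublished manuscript*

The problem is posed of distributing the atypical objects among the minimal cores of a monotone system so that the enlarged classes remain disjoint cores. On $N$ objects, a classification that admits no further enlargement is found with fewer than $6N^2$ evaluations of the association function. It is complete whenever a complete enlargement exists. By contrast, deciding whether some object is omitted by every enlargement takes on the order of $N^3$ evaluations. Both orders are exact in the worst case when the function is given by an oracle. On a random-access machine, the same method finds in linear time an inclusion-maximal model of a Horn formula, an inclusion-minimal vertex set inducing minimum degree at least $d$, and an inclusion-minimal stopping set.

## 1. Introduction

Zaks and Muchnik [1] applied the monotone systems of Mullat [2] to incomplete classification. Their classes are the minimal cores, i.e., the inclusion-minimal sets of greatest isolation, and all remaining objects are declared atypical. The method and its later versions [3, 4] use on the order of $N^3$ evaluations of the association function. Because the classes are minimal, an object may be declared atypical even though some class could take it in and remain just as isolated. This suggests a question that does not appear to have been studied: which atypical objects can be absorbed, and what does it cost to absorb objects until no more can be?

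The obvious procedure tries the objects one at a time and computes a closure for each. It is used in general closure systems [5], where it is optimal in the number of closure computations, and for Horn functions [6]. For a monotone system it again takes order $N^3$ evaluations.

We show that no implementation of this procedure can do better in the worst case, and that recognizing the objects that can never be absorbed is just as costly. Nevertheless, a different algorithm finds a classification that cannot be enlarged within a constant multiple of the worst-case cost of a *single* closure computation. It also decides whether the classification can be completed. Applied to Horn formulas, graphs, and hypergraphs, it removes a factor of $N$ from the best running times known to us for the three problems named in the abstract.

## 2. Statement of the problem

Let $W$ be a set of $N\ge2$ objects. For $i\notin H\subseteq W$, the association function $\pi(i,H)\in\mathbb R\cup\{+\infty\}$ is interpreted as the distance from $i$ to $H$. It satisfies

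$$\pi(i,H')\le\pi(i,H)\qquad\text{for } H\subseteq H'\subseteq W\setminus\{i\}. \tag{1}$$

If $\pi(i,\varnothing)$ is not specified, we set it equal to $+\infty$. The isolation of a proper subset is

$$F(H)=\min_{i\in W\setminus H}\pi(i,H). \tag{2}$$

The *cores* are the nonempty proper subsets of greatest isolation. We denote this greatest value by $u_0$.

Fix a level $u$. We say that $H$ *attracts* $i\notin H$ if $\pi(i,H)<u$, and that $H$ is *closed* if it attracts no object. Thus $W$ is closed, and a proper subset is closed exactly when $F(H)\ge u$. By (1),

$$X\subseteq D,\quad D\text{ closed},\quad X\text{ attracts } i\quad\Longrightarrow\quad i\in D. \tag{3}$$

Hence intersections of closed sets are closed, and every $X$ has a least closed superset $[X]$. We omit braces around single objects where convenient.

For $u\le u_0$, call the nonempty proper closed sets *classes*. At $u=u_0$ these are the cores. The inclusion-minimal classes $G_1,\dots,G_k$ are pairwise disjoint, and at $u=u_0$ they form the classification of [1].

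**Definition.** An *extension* is a family of pairwise disjoint classes $D_1,\dots,D_k$ with $D_j\supseteq G_j$. It is *saturated* if there is no other extension with $D'_j\supseteq D_j$ for all $j$, and *complete* if it covers $W$. An object is *intermediate* if no extension covers it.

Since every class contains a minimal one, the extensions are precisely the classifications of level $u$ with the largest possible number of classes. For $k=1$, a saturated extension is a maximal class.

**Example.** Take a graph with vertex set $V$, and let $W=V\cup\{g_1,g_2\}$. Put $\pi(g_1,H)=0$ if $H$ meets $V$, and $\pi(g_2,H)=0$ if $H$ contains both ends of an edge. Put $\pi=1$ otherwise. The minimal cores are $\{g_1\}$ and $\{g_2\}$, and the extensions are the pairs $(\{g_1\}\cup I,\{g_2\})$ with $I$ an independent set.

Here every vertex is atypical and none is intermediate, yet a single edge rules out a complete extension. Minimizing the *number* of uncovered objects is NP-hard, which is why we seek maximality by inclusion. The example also shows that a core need not be a union of minimal cores. That property is proved for symmetric quasiflow systems in [1], but it fails in the generality stated in [4, Theorem 5.3].

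**Definition.** A partition $W=A_1\cup\dots\cup A_k$ is a *guide partition* if $G_j\subseteq[x]$ for every $j$ and every $x\in A_j$.

Guide partitions exist, because each $[x]$ contains a minimal class. There may be many, and any one of them separates our problem into $k$ independent problems.

**Theorem 1.** *Let $u\le u_0$ and $k\ge2$, and let $A_1,\dots,A_k$ be any guide partition.*

a) *A family $D_1,\dots,D_k$ is an extension if and only if each $D_j$ is closed and $G_j\subseteq D_j\subseteq A_j$.*

b) *A complete extension exists if and only if all the $A_j$ are closed. They then form the only saturated extension.*

c) *An object $x$ is intermediate if and only if $[x]$ contains at least two minimal classes.*

The proofs are deferred to the Appendix.

We count evaluations of $\pi$; running time is considered in Sec. 5. To take advantage of sparsity, suppose that sets $\Delta_i\subseteq W\setminus\{i\}$ are known for which

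$$\pi(i,H)=\pi(i,H\cap\Delta_i), \tag{4}$$

and put

$$M(U)=\sum_{i\in W}|\Delta_i\cap U|,\qquad M=M(W).$$

This is no restriction, since $\Delta_i=W\setminus\{i\}$ is always allowed and gives $M=N(N-1)$.

One closure takes at most $N+M$ evaluations by forward chaining (cf. [7]): test every outside object once, and after adding an object $x$, retest those $i$ with $x\in\Delta_i$. Our problem is to find a saturated extension at a cost of the same order.

## 3. Construction of a maximal chain of closed sets

In this section $u$ is arbitrary. We are given a closed set $B_0$ and a set $U\subseteq W\setminus B_0$ of objects that may be added to it.

Each object is *fresh*, *active*, *accepted*, or *rejected*. The accepted objects form the set $B$. Initially $B=B_0$, the objects of $U$ are fresh, and all others are rejected. The active objects lie on a stack in order of activation, and the stack is divided into consecutive *blocks*.

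Every object $i$ has a queue $Q_i$ of active members of $\Delta_i$, initially empty. The queues generate *arcs* $(v,i)$. A new arc is *pending* and is held by the block containing $v$. An object that ceases to be active is removed from all queues.

To *activate* a fresh object $x$, place it on the stack as a new block. Then, for every $i\notin B$ with $x\in\Delta_i$, append $x$ to $Q_i$ and apply the following rule:

> While $Q_i\ne\varnothing$ and $B\cup Q_i$ attracts $i$, remove the oldest member $v$ of $Q_i$ and create the arc $(v,i)$.

**Algorithm 1.** Repeatedly perform whichever step applies.

*Step 1.* If the stack is empty, activate any fresh object. If there is none, stop.

*Step 2.* If the top block $C$ holds a pending arc $(v,i)$, mark the arc as processed and do the following:

a) if $i\in B\cup C$, do nothing;

b) if $i$ is fresh, activate it;

c) if $i$ lies in a lower block, merge that block with all blocks above it;

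d) if $i$ is rejected, reject all active objects and discard their arcs.

*Step 3.* If the top block $C$ holds no pending arc, remove it from the stack, replace $B$ by $B\cup C$, and record this set as the next member of a chain.

**Theorem 2.** *Algorithm 1 makes at most $2M(U)$ evaluations and constructs closed sets*

$$B_0\subsetneq B_1\subsetneq\dots\subsetneq B_t\subseteq B_0\cup U\qquad(t\ge0).$$

*No closed set lies strictly between two consecutive members, and $B_t$ is a maximal closed subset of $B_0\cup U$.*

Taking $B_0=[\varnothing]$ and $U=W\setminus B_0$ gives the first corollary.

**Corollary 1.** *A maximal chain in the lattice of closed sets can be found with at most $N+3M$ evaluations. If $[\varnothing]\ne W$, its penultimate member is a maximal proper closed set.*

**Corollary 2.** *Two given disjoint closed sets can be enlarged to a maximal pair of disjoint closed sets with at most $4M$ evaluations.*

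Corollary 2 solves the separation problem of Seiffarth, Horváth, and Wrobel [5] for monotone systems. It does not conflict with their lower bound of $2N-2$ closure computations, which assumes access to the closure operator alone.

The stack of blocks comes from path-based search for strong components [8]. Allamigeon [9] combined depth-first search with contraction to find the minimal nonempty closed sets of a directed hypergraph in almost linear time, attaching each hyperarc to the first visited vertex of its tail. The algorithms for unique Horn satisfiability [10, 11] solve a closely related problem. Shota and Haraguchi [12] find the minimal nonempty closed sets of a local monotone system on a graph in time $O(N(N+M)\tau)$, where $\tau$ is the cost of an evaluation. Under an additional hypothesis they obtain $O((N+M)\tau\log N)$.

These methods provide the first link of a chain, and restarting them at each link may cost a further factor of $N$. The queue rule removes this factor. It extends Allamigeon's attachment to an arbitrary monotone function, and it ensures that accepting a block leaves $(B\cup Q_i)\cap\Delta_i$ unchanged for every object $i$ still outside $B$. The search therefore continues from the enlarged set without repeating any work.

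## 4. Finding a saturated classification

**Algorithm 2.**

*Step 1* (omitted if a level $u\le u_0$ is prescribed). Begin with the partition of $W$ into singletons. For each part $C$, choose $i(C)\notin C$ with $\pi(i(C),C)=F(C)$, and draw an arrow from $C$ to the part containing $i(C)$. Unite the parts on a directed cycle, and repeat until only $W$ remains. Let $u$ be the largest value $F(C)$ encountered.

*Step 2.* If $\varnothing$ is not closed, put $k=1$ and $G_1=[\varnothing]$. Otherwise run Algorithm 1 with $B_0=\varnothing$ and $U=W$, making two changes:

- In place of its Step 3, record $C$ as a new set $G_j$, give all active objects the label $j$, reject them, and discard their arcs.
- In its Step 2d, give all active objects the label of $i$ before rejecting them.

Let $A_j$ be the set of objects with label $j$.

*Step 3.* If $k\ge2$, run Algorithm 1 for each $j$ with $B_0=G_j$ and $U=A_j\setminus G_j$, and let $D_j$ be the last member of the chain. If $k=1$, run it with $B_0=G_1$ and $U=W\setminus G_1$, and let $D_1$ be the penultimate member.

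The first two steps are preparatory. They adapt the contraction methods of [13] and [9], respectively.

**Theorem 3.** *Algorithm 2 constructs a saturated extension, which is complete whenever a complete extension exists. At a prescribed level $u\le u_0$ it makes at most $4M+N$ evaluations. With Step 1 it works at level $u_0$ and makes at most $6M+2N<6N^2$ evaluations.*

Let us compare this with the procedure mentioned in Sec. 1. Given an order on $W$, start with $D_j=G_j$ and scan the objects. For each $x$, replace a class $D_j$ by $[D_j\cup x]$ if the result is still an extension. By Theorem 1, at most one $j$ needs to be tried. We call the outcome the *greedy extension* for this order.

The greedy extension and the set of intermediate objects can each be found with $O(N)$ closures, and hence with $O(N^3)$ evaluations. Neither this order nor the order in Theorem 3 can be improved.

**Theorem 4.** *Suppose that $\pi$ is accessible only through evaluations, with $\Delta_i=W\setminus\{i\}$, and let $u=u_0$. A randomized algorithm with error probability at most $1/3$ on every system requires, in the worst case, an expected number of evaluations of*

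a) *$\Omega(N^2)$ to find a saturated extension;*

b) *$\Omega(N^3)$ to decide whether an intermediate object exists;*

c) *$\Omega(N^3)$ to find the greedy extension for a prescribed order.*

*These bounds hold even if $\pi$ takes only the values $0$ and $1$, $u_0=1$, and there are exactly two minimal cores, both known in advance.*

In particular, deciding whether all objects can be classified simultaneously is strictly cheaper than deciding whether each can be classified separately.

The algorithm of [1] begins by finding, for every $i$, the least maximizer of $F$ among the proper subsets containing $i$. In the systems used to prove (b), that set is $[i]$. Thus the cubic cost of this step of [1] is unavoidable, and Algorithm 2 is faster because it does not compute these sets.

## 5. Explicitly specified monotone systems

We now measure time on a unit-cost random-access machine with words of logarithmic length. Arithmetic operations on input weights are also counted at unit cost.

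**Definition.** A system is *explicit* at level $u$ if each object $i$ has a record that stores a subset $Z_i\subseteq\Delta_i$, reports in constant time whether $Z_i$ attracts $i$, and allows insertion or deletion of $x$ in time $c(x,i)\ge1$. The *size* $L$ is $N+\sum_i\sum_{x\in\Delta_i}c(x,i)$ plus the time needed to set up the lists $\Delta_i$ and the empty records.

**Theorem 5.** *For an explicit system of size $L$ at a prescribed level, Algorithm 1 can be implemented in time $O(L)$. If $u\le u_0$, so can Steps 2 and 3 of Algorithm 2.*

For additive systems, $\pi(i,H)=c_i-\sum_{j\in H}a_{ij}$ with $a_{ij}\ge0$, the record is a running sum. For the quasiflow systems of [1], $\pi(i,H)=\min_{j\in H}a_{ij}$, it counts the members $j$ with $a_{ij}<u$. In both cases $L=O(N+M)$, and the matrix need not be symmetric.

In a quasiflow system, unions of closed sets are closed, so each $A_j$ has a greatest closed subset. For $k\ge2$, Theorem 1 then shows that the saturated extension is unique and omits exactly the intermediate objects. The gap in Theorem 4 therefore does not arise for these systems.

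Three further special cases are of independent interest. Recall that a *stopping set* of a hypergraph is a set of vertices that meets no edge in exactly one vertex.

**Theorem 6.** *Each of the following can be found, or shown not to exist, in deterministic time linear in the length of the input:*

a) *a model of a Horn formula whose set of true variables is inclusion-maximal;*

b) *for a graph and an integer $d$, an inclusion-minimal nonempty vertex set inducing a subgraph of minimum degree at least $d$;*

c) *an inclusion-minimal nonempty stopping set of a hypergraph.*

The best earlier method known to us for each problem computes up to $N$ closures and takes time $O(NL)$; see [5] for the general scheme and [6] for (c). Problem (b) concerns the opposite end of the lattice from [12], where the minimal *removable* vertex sets are found.

## APPENDIX

**Proof of Theorem 1.** Let $D$ be a closed set that contains no $G_l$ with $l\ne j$. Then $D\subseteq A_j$, because $x\in D\cap A_l$ implies $G_l\subseteq[x]\subseteq D$.

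This observation applies to the class $D_j$ of any extension and gives necessity in (a). Conversely, closed sets with $G_j\subseteq D_j\subseteq A_j$ are nonempty and disjoint, and they are proper because $k\ge2$.

By (a), a complete extension must have $D_j=A_j$. The observation also gives $G_j\subseteq A_j$. Hence, if all the $A_j$ are closed, they form an extension containing every other. This proves (b).

If $x$ lies in the class $D_j$ of an extension, then $[x]\subseteq D_j$ contains only one minimal class. Conversely, if $G_j$ is the only minimal class in $[x]$, then $[x]\subseteq A_j$. Replacing $G_j$ by $[x]$ then gives an extension that covers $x$. ■

**Proof of Theorem 2.** We show that the following assertions hold between steps.

1. $B$ is closed, and $B_0\subseteq B\subseteq B_0\cup U$.
2. If $v,w$ are active and $w$ lies in the block of $v$ or a higher one, then $w\in[B\cup v]$.
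3. If an arc $(v,i)$ has been created and $v$ is active, then $i\in[B\cup v]$.
4. If an arc $(v,i)$ has been processed and $v$ is active, then $i$ lies in $B$, in the block of $v$, or in a higher block.
5. For $i\notin B$, the set $B\cup Q_i$ does not attract $i$. Moreover, for each active $v\in\Delta_i$, either $v\in Q_i$ or the arc $(v,i)$ has been created.
6. No closed set $D$ with $B\subseteq D\subseteq B_0\cup U$ contains a rejected object.

All six hold initially, and Step 2a preserves them. Whenever Step 2 processes an arc $(v,i)$, the object $v$ is in the top block, so assertions 2 and 3 give

$$i\in[B\cup w]\qquad\text{for every active } w. \tag{5}$$

*Activation (Steps 1 and 2b).* Assertion 2 extends to the new block by (5), or trivially if the stack was empty. In Step 2b, the processed arc leads to a higher block, as assertion 4 requires.

Suppose the queue rule creates an arc $(v,i)$. Just before its removal, $v$ is the oldest member of $Q_i$, so $B\cup Q_i\subseteq[B\cup v]$ by assertion 2. The set $B\cup Q_i$ attracts $i$, and (3) gives assertion 3. The rule also restores assertion 5; when the queue becomes empty, this follows because $B$ is closed. Assertions 1 and 6 are unaffected.

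*Merging (Step 2c).* By assertion 2, the merged block is contained in $[B\cup i]$. By (5), it is therefore contained in $[B\cup w]$ for each of its members $w$. Thus assertion 2 persists. The processed arc now has both ends in one block, and merging consecutive blocks preserves assertion 4 for earlier arcs. Nothing else changes.

*Rejection (Step 2d).* By (5), a closed set containing $B$ and an active object also contains the rejected object $i$. Assertion 6 therefore extends to the newly rejected objects. Afterwards the stack and queues are empty and $B$ is still closed, so assertions 1–5 hold.

*Acceptance (Step 3).* Let $i\notin B\cup C$. All arcs starting in the top block $C$ have been processed, so by assertion 4 none ends at $i$. Assertion 5 now yields

$$C\cap\Delta_i\subseteq Q_i. \tag{6}$$

By (1), (4), and (6),

$$\pi(i,B\cup C)\ge\pi(i,B\cup Q_i)\ge u.$$

Hence $B\cup C$ is closed. By assertion 2, any closed set containing $B$ and one member of $C$ contains all of $C$. Thus no closed set lies strictly between $B$ and $B\cup C$.

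By (6), adding $C$ to $B$ and removing its members from $Q_i$ leaves $(B\cup Q_i)\cap\Delta_i$ unchanged. This preserves assertion 5. Assertions 2, 3, and 6 remain true when $B$ grows. Assertion 4 remains true because the removed block enters $B$.

Each object is activated at most once. Each pair $(x,i)$ with $x\in U\cap\Delta_i$ therefore causes at most one insertion into a queue and at most one arc. Every step before the last activates an object, processes an arc, or accepts a block, so the algorithm terminates. At that point every object is accepted or rejected, and assertion 6 gives the maximality of $B$.

Finally, each evaluation immediately follows an insertion into a queue or the creation of an arc. There are at most $2M(U)$ such events. ■

**Proof of Corollary 2.** Let the given sets be $P_1,P_2$. Use Algorithm 1 to find a maximal closed set $D_1$ with $P_1\subseteq D_1\subseteq W\setminus P_2$, and then a maximal closed set $D_2$ with $P_2\subseteq D_2\subseteq W\setminus D_1$. Suppose that $D'_1\supseteq D_1$ and $D'_2\supseteq D_2$ are closed and disjoint. Then $D'_1$ avoids $P_2$ and $D'_2$ avoids $D_1$, so both inclusions are equalities. ■

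**Proof of Theorem 3.** *Step 1.* Every part has an arrow to another part, so a cycle exists until only $W$ remains. Clearly $u\le u_0$.

Suppose that a nonempty proper set $H$ has $F(H)>u$. We claim by induction that every part meeting $H$ lies in $H$. This holds for singletons. If the union of a cycle meets $H$, then some part $C$ of the cycle lies in $H$. We must have $i(C)\in H$, since otherwise

$$F(H)\le\pi(i(C),H)\le\pi(i(C),C)\le u.$$

Thus the next part meets $H$ and lies in it, and so on around the cycle. The claim follows, and applied to $W$ it gives a contradiction. Hence $u=u_0$.

Any two parts ever formed are nested or disjoint. The same is true of their intersections with $\Delta_i$, so there are at most $2|\Delta_i|+1$ distinct intersections. Evaluating $\pi(i,\cdot)$ once on each takes at most $2M+N$ evaluations in total.

*Step 2.* Testing $\varnothing$ takes $N$ evaluations. If it is not closed, at most $M$ more give $[\varnothing]$. This nonempty set is contained in every class. Since a class exists, $[\varnothing]$ is the only minimal one.

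Otherwise the modified algorithm keeps $B=\varnothing$ and makes at most $2M$ evaluations. Assertions 1–5 of the proof of Theorem 2 still hold: their verification did not use assertion 6, and the new step empties the stack and queues.

The argument for acceptance shows that each recorded set $G_j$ is a minimal nonempty closed set. It is proper because a class exists. By assertion 2, formula (5), and induction on the time of labeling, every object $x$ with label $j$ satisfies $G_j\subseteq[x]$.

If $G$ is any minimal class and $x\in G$ has label $j$, then $G_j\subseteq[x]=G$, so $G=G_j$. No class is recorded twice, since rejected objects are never reactivated. Thus Step 2 finds all minimal classes and a guide partition.

*Step 3.* For $k\ge2$, the result is saturated by Theorems 1(a) and 2, and the statement about completeness follows from Theorem 1(b). For $k=1$, no complete extension exists. The chain then runs from $G_1\ne W$ to $W$, and its penultimate member is a maximal class.

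The sets $U$ in the different runs are disjoint, so Step 3 makes at most $2M$ evaluations. Adding the bounds and using $M\le N(N-1)$ completes the proof. ■

**Proof of Theorem 4.** In both constructions, $W$ is the disjoint union of $\{g_1,g_2\}$, a set $S$ of $n$ *seeds*, and a set $X$. We list the cases in which $\pi(i,H)=0$ and put $\pi(i,H)=1$ otherwise. Each listed condition persists when $H$ grows, so (1) holds. At level $1$, the sets $\{g_1\}$ and $\{g_2\}$ will be closed, and every set that meets $S\cup X$ will contain or attract $g_1$. Hence $u_0=1$, and these singletons are the only minimal cores.

We use one standard observation. Suppose two systems have no correct answer in common. Then, on the first system, the algorithm makes an evaluation on which they differ with probability at least $1/3$. Indeed, run it on both with the same random choices. If no such evaluation occurs, the answers coincide and at least one is wrong, which has probability at most $2/3$.

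*Part (a).* Let $n=\lfloor(N-2)/2\rfloor$, so that $|X|\ge n$. Each seed $s$ has at most one *partner* $y_s\in X$. Put $\pi(i,H)=0$ in the following cases:

- $H$ meets $X$ or contains two seeds;
- $i=g_1$ and $H$ contains a seed;
- $i=y_s$ for a seed $s\in H$.

If every seed has a partner, the only extension is $(\{g_1\},\{g_2\})$. If $s$ alone has none, the only saturated extension is $(\{g_1,s\},\{g_2\})$.

Choose all partners independently and uniformly. Call an evaluation an *$s$-query* if $H\cap(S\cup X)=\{s\}$. By the observation, an $s$-query with $i=y_s$ occurs with probability at least $1/3$. Until it occurs, the run agrees with the run in which $s$ has no partner, and that run is independent of $y_s$. The probability that it occurs among the first $\lfloor n/6\rfloor$ $s$-queries is therefore at most $1/6$.

Thus the expected number of $s$-queries is at least $n/36$. Summing over the seeds gives $n^2/36$.

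*Parts (b) and (c).* Let $n=\lfloor(N-2)/8\rfloor$, so that $|X|\ge7n$. To each seed $s$ assign a bit $b_s$ and a sequence $\sigma_s=(x^s_1,\dots,x^s_n)$ of distinct members of $X$. Put $x^s_{n+1}=g_2$. Call $H$ *large* if $|H\cap S|\ge2$ or $|H\cap X|>n$. Put $\pi(i,H)=0$ in the following cases:

- $H$ is large;
- $i=g_1$ and $H$ meets $S\cup X$;
- $i=x^s_t$ and $\{s,x^s_1,\dots,x^s_{t-1}\}\subseteq H$ for some seed $s$ and some $t$ with $1\le t\le n+b_s$.

Then

$$[x]=\{x,g_1\}\quad(x\in X),\qquad [s]=\{s,g_1,x^s_1,\dots,x^s_{n+b_s}\}\quad(s\in S).$$

By Theorem 1(c), the intermediate objects are exactly the seeds with $b_s=1$. For an order that lists the seeds first, the greedy extension covers a seed if and only if some $b_s=0$.

For (b), set all bits to $0$; for (c), set them all to $1$. In either case, flipping one bit changes the correct answer.

Now call an evaluation an *$s$-query* if $H$ is not large and contains $s$. No other evaluation depends on $\sigma_s$ or $b_s$. An $s$-query *reaches* $t\in\{1,\dots,n+1\}$ if $i=x^s_t$ and $\{x^s_1,\dots,x^s_{t-1}\}\subseteq H$. Its answer depends on $b_s$ only if it reaches $n+1$.

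**LEMMA.** *Fix a deterministic algorithm, all the bits, and all sequences except $\sigma_s$. For uniformly random $\sigma_s$, the probability that one of the first $n^2$ $s$-queries reaches $n+1$ is at most $n(e/3)^n$.*

*Proof of Lemma.* We use an encoding argument. Consider a sequence for which the event occurs. Call an $s$-query an *advance* if it reaches an index greater than every index reached before. Let the advances have numbers $q_1<\dots<q_r\le n^2$ among the $s$-queries, and let them reach $t_1<\dots<t_r=n+1$. Put $t_0=0$.

For $t_{l-1}<t<t_l$, the object $x^s_t$ belongs to the set $H\cap X$ of the $l$-th advance, which has at most $n$ members. Note its rank in that set with respect to a fixed order on $X$.

The numbers $q_l$ and $t_l$, together with these $n+1-r$ ranks, determine $\sigma_s$. To see this, simulate the algorithm. After $l<r$ advances we know $x^s_1,\dots,x^s_{t_l}$. Evaluations other than $s$-queries can be answered from the fixed data. An $s$-query that is not an advance has answer $0$ exactly when $i=g_1$ or it reaches an index at most $t_l$, and we can check both conditions. The next advance is recognized by its number. Its object $i$ is $x^s_{t_{l+1}}$, and the ranks identify the intervening terms. If this advance is not the last, its answer is $0$ and the simulation continues.

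Consequently, the number of sequences for which the event occurs is at most

$$\sum_{r=1}^{n+1}\binom{n^2}{r}\binom{n}{r-1}n^{n+1-r}\le 2^n n^{n+1}\sum_{r\ge0}\frac{n^r}{r!}=n(2en)^n.$$

There are at least $(6n)^n$ sequences in all, which proves the lemma.

Now choose the sequences independently and uniformly. By the observation, for each $s$ some $s$-query reaches $n+1$ with probability at least $1/3$. Apply the lemma conditionally on the other sequences and on the random choices of the algorithm. For large $n$, more than $n^2$ $s$-queries are made with probability at least $1/3-n(e/3)^n\ge1/4$.

An evaluation is an $s$-query for at most one $s$, so the expected total is at least $n^3/4$. In each construction, some fixed system attains at least the average. ■

**Proof of Theorem 5.** First construct the lists $\{i:x\in\Delta_i\}$ for all $x$. During a run of Algorithm 1, the record of each $i\notin B$ stores

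$$Z_i=(B\cup Q_i)\cap\Delta_i.$$

The members of $B_0$ are inserted at the start. By (6), acceptance requires no change to the records that remain in use. At the end of the run, we empty the records using a list of the insertions made. Each pair $(x,i)$ with $x\in(B_0\cup U)\cap\Delta_i$ thus causes at most one insertion and one deletion.

Queues and pending arcs are kept in doubly linked lists, with a pointer from each pair $(x,i)$ to its queue entry. Merging two blocks concatenates their lists of arcs, and there are at most $|U|$ such operations.

It remains to locate the block of $v$ when an arc $(v,i)$ is created. Number the objects of $U$ in order of activation. Let $R\subseteq\{0,\dots,|U|\}$ consist of $0$, the numbers of the lowest members of the current blocks, and the numbers not yet assigned. The set $R$ only loses elements. The block of the active object numbered $p$ begins at the largest member of $R$ not exceeding $p$.

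We use the following theorem of Gabow and Tarjan [14]. Given a rooted tree on $n$ nodes in advance, and starting from singleton sets, a random-access machine can perform on-line any $m$ operations of the following two kinds in time $O(m+n)$: unite the set of a node with the set of its parent, and find the highest node in the set of a given node. Apply this to the path $0,1,\dots,|U|$ rooted at $0$. Deleting $q$ from $R$ unites the sets of $q$ and $q-1$, and a find operation returns the required member of $R$.

Hence, after a common initialization, a run takes time

$$O\Bigl(1+|B_0\cup U|+\sum_{x\in B_0\cup U}\ \sum_{i:\,x\in\Delta_i}c(x,i)\Bigr). \tag{7}$$

The same bound applies to the modified run in Step 2 of Algorithm 2, and forward chaining computes $[\varnothing]$ in time $O(L)$ with the same records. In Step 3 with $k\ge2$, the sets $B_0\cup U=A_j$ are disjoint. The objects outside $A_j$ are recognized as rejected by their labels and need no initialization. The bounds (7) therefore sum to $O(L)$. ■

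**Proof of Theorem 6.** In each case we define an explicit system of linear size and apply Theorems 2 and 5. In (a) and (c), we take $u=1$, with $\pi=0$ for attraction and $\pi=1$ otherwise.

a) Discard tautological clauses. Write each remaining clause as an implication from a set of variables to a variable or to an additional object $\bot$. Let $H$ attract $i$ if it contains the premise of a clause with conclusion $i$. The record of $i$ counts the missing premise variables of each such clause, and also the clauses with none missing.

The models are exactly the closed sets that avoid $\bot$. If $\bot\in[\varnothing]$, there is no model. Otherwise, run Algorithm 1 with $B_0=[\varnothing]$ and $U=W\setminus(B_0\cup\bot)$, and return the last member of the chain.

b) Let $\pi(i,H)$ be the number of neighbors of $i$ outside $H$, and let $u=d$. The record is a counter. A proper subset is closed exactly when its complement induces minimum degree at least $d$. If $[\varnothing]=W$, no such vertex set exists. Otherwise, take the complement of the maximal proper closed set given by Corollary 1.

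c) Take both the vertices and the edges as objects. A set $H$ attracts an edge if at most one vertex of that edge lies outside $H$. It attracts a vertex if it contains an edge through that vertex. Again the records are counters.

Let $P$ be a set of vertices and $E$ a set of edges. The complement of $P\cup E$ is closed exactly when every edge of $E$ has at least two vertices in $P$ and every edge meeting $P$ belongs to $E$. Equivalently, $P$ is a stopping set and $E$ is the set of edges meeting it. This gives an inclusion-reversing bijection between closed sets and stopping sets, under which $W$ corresponds to $\varnothing$. Corollary 1 now applies as in (b). ■

## LITERATURE CITED

1. Yu. M. Zaks and I. B. Muchnik, "Incomplete classifications of a finite set of objects using monotone systems," *Autom. Remote Control*, **50**, No. 4, 553–560 (1989).
2. J. E. Mullat, "Extremal subsystems of monotonic systems. I," *Autom. Remote Control*, **37**, No. 5, 758–766 (1976).
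3. Y. Kempner, B. Mirkin, and I. Muchnik, "Monotone linkage clustering and quasi-concave set functions," *Appl. Math. Lett.*, **10**, No. 4, 19–24 (1997).
4. P. Vepakomma, Y. Kempner, and R. Raskar, "Parallel quasi-concave set optimization: A new frontier that scales without needing submodularity," arXiv:2108.08758 (2021).
5. F. Seiffarth, T. Horváth, and S. Wrobel, "Maximal closed set and half-space separations in finite closure systems," arXiv:2001.04417 (2020).
6. J. Zhu, "Coatom enumeration in hypergraph Horn functions: Rank-three representations of Horn model posets," arXiv:2608.06820 (2026).
7. W. F. Dowling and J. H. Gallier, "Linear-time algorithms for testing the satisfiability of propositional Horn formulae," *J. Logic Programming*, **1**, 267–284 (1984).
8. H. N. Gabow, "Path-based depth-first search for strong and biconnected components," *Inform. Process. Lett.*, **74**, 107–114 (2000).
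9. X. Allamigeon, "On the complexity of strongly connected components in directed hypergraphs," *Algorithmica*, **69**, 335–369 (2014); arXiv:1112.1444.
10. D. Pretolani, "A linear time algorithm for unique Horn satisfiability," *Inform. Process. Lett.*, **48**, 61–66 (1993).
11. K. A. Berman, J. Franco, and J. S. Schlipf, "Unique satisfiability of Horn sets can be solved in nearly linear time," *Discrete Appl. Math.*, **60**, 77–91 (1995).
12. K. Shota and K. Haraguchi, "Fast enumeration of minimal removable sets in monotone systems with application to core collapse analysis," arXiv:2606.26639 (2026).
13. J. Edmonds, "Optimum branchings," *J. Res. Nat. Bur. Standards*, **71B**, 233–240 (1967).
14. H. N. Gabow and R. E. Tarjan, "A linear-time algorithm for a special case of disjoint set union," *J. Comput. System Sci.*, **30**, 209–221 (1985).
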